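\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lbb}{\mathbb{L}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\RL}{\mathfrak{R}_L}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Sharp Limits of Duality Formulas for Law-Invariant and Coherent Risk Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we determine how far the optimal transport duality of Bonalli, Bonnet-Weill and Pfeiffer for law-invariant coherent risk measures extends to nonconvex target sets. All our results concern nonnegative losses. When the target measures are supported in $[0,L]$, the worst ratio of the dual value to the risk is exactly the root $\gamma$ of $(\gamma-1)e^\gamma=L-1$. We then allow arbitrary minimization formulas built from $k$ expectations. The best factor that they can guarantee for these target sets is exactly $\gamma$ when $k=1$, and is $1+\Theta(k^{-1}\log L)$ uniformly in $k\ge1$ and $L\ge2$. For general target sets and $n$ equiprobable scenarios, the worst duality ratio is $(1+o(1))\log n/\log\log n$. Finally, for $1<p<+\infty$, we exhibit a risk measure on $\Lbb^p$ that no formula with a bounded number of expectations approximates within any finite factor.
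\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

This article is concerned with minimization formulas for law-invariant coherent risk measures, called \emph{licorms} after \cite{BBP}. Let $p,q\in[1,+\infty]$ be conjugate exponents. A \emph{target set} is a nonempty set $R$ of probability measures on $\R_+$ with expectation $1$ and uniformly bounded moments of order $q$ (uniformly bounded supports if $q=+\infty$). Bonalli, Bonnet-Weill and Pfeiffer \cite{BBP} associate with it the value function
\[
\chi_R(m)\triangleq\sup_{\pi\in\Pi(m,R)}\int_{\R^2}xy\dd\pi(x,y),
\]
where $\Pi(m,R)$ consists of the plans with first marginal $m$ and second marginal in $R$. They prove that $X\mapsto\chi_R(\mathbb P_X)$ is a licorm on $\Lbb^p$. They also prove that every licorm on a nonatomic space has this form, provided it has the Fatou property when $p=+\infty$. Their dual problem has the value
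\begin{equation}\label{eq:dual}
D_R(m)\triangleq\inf_g\bigg\{\int g^*\dd m+\sup_{r\in R}\int g\dd r\bigg\},\qquad g^*(x)\triangleq\sup_{y\in\Ycal_R}\big(xy-g(y)\big).
\end{equation}
Here $\Ycal_R$ is the union of the supports of the measures in $R$, and $g$ ranges over the continuous functions on $\Ycal_R$ with $q$-growth (the bounded ones if $q=+\infty$). By \cite[Theorem 5.1]{BBP}, one always has $\chi_R\le D_R$, with equality when $R$ is convex and weakly-$^*$ closed. In that case, a risk-averse stochastic program turns from a min-max problem into a joint minimization of one expectation.

The representation theorem does not produce a convex target set. We therefore ask how much \eqref{eq:dual} can lose in general, and whether some other minimization formula can repair the loss.

\begin{remark}[A first example]\label{rmk:intro}
Let $R\triangleq\{\frac12\delta_0+\frac12\delta_2,\ \frac78\delta_{1/2}+\frac18\delta_{9/2}\}$, which generates the licorm
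\[
\max\big\{\mathrm{CV@R}_{1/2}(X),\ \tfrac12\E[X]+\tfrac12\mathrm{CV@R}_{7/8}(X)\big\}.
\]
On the Bernoulli laws $b_t$, one finds $\chi_R(b_{1/8})=\frac9{16}$, $\chi_R(b_{1/3})=\frac23$ and $\chi_R(b_{1/2})=1$. Now $b_{1/3}=\frac49b_{1/8}+\frac59b_{1/2}$, and $D_R$ is concave as an infimum of affine functions. Hence $D_R(b_{1/3})\ge\frac{29}{36}>\frac23$. In this example, dualizing each term of the maximum separately gives an exact formula with two expectations. We shall see that no fixed number of expectations repairs every gap.
\end{remark}

\paragraph*{Overview of contributions}
Throughout, losses are nonnegative and accuracy is measured by a ratio. For $L>1$, let $\RL$ be the set of probability measures on $[0,L]$ with expectation $1$. When $p=1$, every target set lies in some $\RL$. Let $\gamma=\gamma(L)>1$ be the solution of
\begin{equation}\label{eq:gamma}
(\gamma-1)e^{\gamma}=L-1,
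\end{equation}
so that $\gamma=\log L-\log\log L+o(1)$ as $L\to+\infty$. Our first contribution, Theorem \ref{thm:gap}, states that $D_R\le\gamma\chi_R$ for all $R\subset\RL$, and that this constant is optimal.

The second and main contribution is a lower bound for every formula of the type
\begin{equation}\label{eq:formula}
\psi(m)=\inf_{\theta\in\Theta}\Phi_\theta\bigg(\int f^1_\theta\dd m,\dots,\int f^k_\theta\dd m\bigg).
\end{equation}
The set $\Theta$ may be infinite-dimensional, and no convexity or continuity is required. Let $\Gamma_k(L)$ be the infimum of the numbers $K$ such that each target set $R\subset\RL$ admits such a formula with $\chi_R\le\psi\le K\chi_R$. Theorems \ref{thm:gap} and \ref{thm:k} give $\Gamma_1(L)=\gamma$ and
\begin{equation}\label{eq:main}
\max\Big\{\frac{\gamma}{k},\,1+\frac{\gamma-1}{2k}\Big\}\le\Gamma_k(L)\le1+\frac1k\inf_{\beta>0}(1+\beta)\log\Big(1+\frac L\beta\Big).
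\end{equation}
Thus \eqref{eq:dual} has the best worst-case accuracy among all formulas with one expectation. Moreover, $\Gamma_k(L)-1$ has order $k^{-1}\log L$ uniformly in $k\geq1$ and $L\ge2$, and $\Gamma_k(L)\sim k^{-1}\log L$ whenever the latter tends to infinity. For $k\ge2$, the formula behind the upper bound only serves to show that the lower bound is tight. We do not claim that it is a convex program.

Lastly, we remove the bound on the supports. Theorem \ref{thm:scenarios} shows that the worst duality ratio on $n$ equiprobable scenarios is asymptotic to $\log n/\log\log n$. Theorem \ref{thm:moment} gives, for $1<p<+\infty$, an explicit licorm for which every formula \eqref{eq:formula} loses an infinite factor, whatever the value of $k$.

\paragraph*{Related works}
Concavity of risk measures with respect to the law was studied by Acciaio and Svindland \cite{AS}. It holds in the comonotonic case, but not in general. Its analogue for rearrangement invariant spaces is the $D^*$-convexity discussed in \cite{MS}, and Theorem \ref{thm:moment} builds on the classical inequivalence of $\Lbb^p$ and weak $\Lbb^p$. The closest quantitative result that we know of is due to Patton, Russo and Singla \cite{PRS}. They approximate symmetric norms within a logarithmic factor by ordered norms, which correspond to singleton target sets, and give a nearly matching lower bound for submodular norms. It gives no sharp constants and does not address formulas such as \eqref{eq:formula}. Ratios on nonnegative costs are also used to compare dynamic risk measures in \cite{IPS}.

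Exact representations through expected losses are studied in \cite{EMWW,FK}. The idea of deriving lower bounds from level sets of expectations appears in the work of Frongillo and Kash \cite{FK}. We combine it with the sparsity of solutions to moment problems \cite{Richter,BT}. Equation \eqref{eq:gamma} and its $k$-step version \eqref{eq:kappa} define the competitive ratios for one-way trading found by El-Yaniv, Fiat, Karp and Turpin \cite{EFKT}, and the computation in Lemma \ref{lem:key} parallels theirs. To our knowledge, the sharp duality ratios and the bounds \eqref{eq:main} are new.

\paragraph*{Organization of the paper}
Section \ref{sec:prelim} fixes the notation and describes the dual value. Section \ref{sec:gap} bounds the duality gap for $R\subset\RL$, and Section \ref{sec:k} treats formulas with $k$ expectations. Section \ref{sec:examples} deals with equiprobable scenarios and with higher moment measures.

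\section{Preliminaries and definition of expectation formulas}\label{sec:prelim}

\paragraph{Quantiles and transport costs}
We write $\Pcal_p(\R_+)$ for the laws on $\R_+$ with a finite moment of order $p$, and $\Pcal_f$ for those with finite support. We set $\langle m,f\rangle\triangleq\int f\dd m$ and denote by $\E[m]$ the expectation of $m$. For $m\in\Pcal_1(\R_+)$, define
\[
S_m(x)\triangleq m\big((x,+\infty)\big),\qquad Q_m(t)\triangleq F_m^{-1}(1-t),\qquad G_m(t)\triangleq\int_0^tQ_m(s)\dd s.
\]
The function $G_m$ is concave and nondecreasing on $[0,1]$, and $G_m(t)/t$ is nonincreasing. For all $x\ge0$, it holds that
\begin{equation}\label{eq:G}
G_m(t)\le tx+\int_{(x,+\infty)}\xi\dd m(\xi),\qquad\text{and}\qquad G_m(t)\ge\int_{(x,+\infty)}\xi\dd m(\xi)\quad\text{if }S_m(x)\le t.
\end{equation}
We have $\chi_R=\sup_{r\in R}\chi_r$. The optimality of the monotone plan \cite[Proposition 2.3]{BBP} and Fubini's theorem give
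\begin{equation}\label{eq:chi}
\chi_r(m)=\int_0^1Q_m(t)Q_r(t)\dd t=\int_0^{\infty}G_m(S_r(y))\dd y=\int_0^\infty G_r(S_m(x))\dd x.
\end{equation}
Since $\E[r]=1$, we have $G_r(t)\ge t$, whence $\chi_R(m)\ge\E[m]$. If $r\in\RL$, we also have $G_r(t)\le Lt$, and $\chi_r$ is $L$-Lipschitz for the Wasserstein distance $W_1$.

\paragraph{Expectation formulas}

\begin{definition}[Formulas with $k$ expectations]
A \emph{$k$-expectation formula} is a map $\psi$ on $\Pcal_p(\R_+)$ of the form \eqref{eq:formula}, where $\Theta$ is any set, the functions $f^i_\theta\colon\R_+\to\R\cup\{+\infty\}$ are Borel, and the functions $\Phi_\theta\colon\R^k\to\R\cup\{+\infty\}$ are arbitrary. The infimum runs over those $\theta$ for which $f_\theta^1,\dots,f_\theta^k$ are $m$-integrable. We say that $\psi$ \emph{majorizes} $\chi_R$ if $\psi\ge\chi_R$ on $\Pcal_f$.
\end{definition}

The dual value $D_R$ is a $1$-expectation formula that majorizes $\chi_R$. The usual formulas for the Conditional Value at Risk \cite{RU} and for higher moment measures also use one expectation. Since $\Phi_\theta$ may be infinite, the definition covers expectation constraints. It also covers $k$ nested expectations as in \cite{DPR}, because the inner values can be made decision variables and fixed by constraints. A maximum of $k$ formulas with one expectation is a $k$-expectation formula. By \eqref{eq:dual}, this includes every $\chi_R$ for which $R$ is a union of $k$ closed convex target sets.

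All our lower bounds rest on the following observation.

\begin{lemma}[Laws with equal expectations]\label{lem:fiber}
Let $m\in\Pcal_p(\R_+)$ and $A\in\R$. Suppose that for all $m$-integrable Borel functions $f^1,\dots,f^k$, there exists $m'\in\Pcal_f$ such that $\chi_R(m')\ge A$ and $\langle m',f^i\rangle=\langle m,f^i\rangle$ for each $i$. Then $\psi(m)\ge A$ for every $k$-expectation formula $\psi$ that majorizes $\chi_R$.
\end{lemma}

\begin{proof}
Fix $\theta$ admissible for $m$, and take the law $m'$ associated with $f^1_\theta,\dots,f^k_\theta$. The objective in \eqref{eq:formula} takes the same value at $m$ and at $m'$, and this value is at least $\psi(m')\ge\chi_R(m')\geq A$.
\end{proof}

\paragraph{The dual value as a concave envelope}

\begin{lemma}[Dual value of a finitely supported law]\label{lem:envelope}
For every target set $R$ and every $m\in\Pcal_f$, it holds that
\begin{equation}\label{eq:envelope}
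D_R(m)=\sup\sum_i\lambda_i\chi_{r_i}(m_i),
\end{equation}
where the supremum is taken over all finite convex combinations $m=\sum_i\lambda_im_i$ with $\lambda_i>0$, and all $r_i\in R$.
\end{lemma}

\begin{proof}
Let $\hat\chi(m)$ denote the right-hand side. Since $D_R$ is concave and $D_R\geq\chi_R$, we have $D_R\ge\hat\chi$.

Let $\Xcal$ be the support of $m$. The function $\hat\chi$ is finite and concave on the simplex $\Pcal(\Xcal)$, whose relative interior contains $m$. A supergradient at $m$ provides $f\colon\Xcal\to\R$ such that $\langle m,f\rangle=\hat\chi(m)$ and $\langle m',f\rangle\ge\chi_R(m')$ for all $m'\in\Pcal(\Xcal)$. Set $g(y)\triangleq\max_{x\in\Xcal}(xy-f(x))$, and let $\xi(y)$ be the smallest maximizer. The function $g$ is Lipschitz, hence admissible in \eqref{eq:dual}, and $g^*\le f$ on $\Xcal$. For $r\in R$ and $m'\triangleq\xi_\sharp r$, we have
\[
\langle r,g\rangle=\int\xi(y)\,y\dd r(y)-\langle m',f\rangle\le\chi_r(m')-\langle m',f\rangle\le0.
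\]
Therefore $D_R(m)\le\langle m,f\rangle=\hat\chi(m)$.
\end{proof}

\section{The duality gap for target sets with bounded supports}\label{sec:gap}

In this section and the next, we fix $p=1$ and $L>1$, and $\gamma$ is given by \eqref{eq:gamma}.

\begin{theorem}[Sharp duality gap]\label{thm:gap}
For every target set $R\subset\RL$ and every $m\in\Pcal_1(\R_+)$, it holds that
\[
\chi_R(m)\le D_R(m)\le\gamma\,\chi_R(m).
\]
The constant $\gamma$ cannot be lowered, even for finite sets $R$ and laws $m\in\Pcal_f$.
\end{theorem}

The proof relies on an inequality for monotone vectors, which will also yield our main lower bound. Let
\[
\Wcal_d\triangleq\big\{w\in\R^d~\text{s.t.}~1\le w_1\le\dots\le w_d\le L\big\}.
\]
For a finite nonempty set $B\subset\Wcal_d$, we write $\sigma_B(z)\triangleq\max_{w\in B}\langle w,z\rangle$ and $\bar w_j\triangleq\max_{w\in B}w_j$. For $z\in\R_+^d$, we let $|z|\triangleq\sum_jz_j$.

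\begin{lemma}[Coordinatewise maxima on sparse vectors]\label{lem:key}
Let $k\ge1$ be an integer and let $\kappa\ge1$ satisfy
\begin{equation}\label{eq:kappa}
\kappa-1\ge(L-1)\Big(1-\frac\kappa k\Big)_+^k.
\end{equation}
Then $\langle\bar w,z\rangle\le\kappa\,\sigma_B(z)$ for every $z\in\R_+^d$ with at most $k$ nonzero coordinates. Moreover, \eqref{eq:kappa} holds for each of the values
\[
\kappa=\gamma,\qquad\kappa=k,\qquad\kappa=\frac{2k\gamma}{2k+\gamma-1}.
\]
\end{lemma}

\begin{proof}
We may assume that $|z|=1$. Splitting a coordinate if needed, write $z=\sum_{i=1}^ka_ie_{j_i}$, where $(e_j)$ is the canonical basis, $a_i>0$ and $j_1\ge\dots\ge j_k$. Set $\zeta_i\triangleq a_1+\dots+a_i$ and $v\triangleq\sigma_B(z)-1\in[0,L-1]$. By monotonicity, each $w\in B$ satisfies
\[
(w_{j_i}-1)\zeta_i\le\langle w,z\rangle-1\le v.
\]
If $v=0$, then $\langle\bar w,z\rangle=1$ and we are done. Otherwise, $\bar w_{j_i}-1\le v/\xi_i$ with $\xi_i\triangleq\max\{\zeta_i,v/(L-1)\}$. The sequence $(\xi_i)$ is nondecreasing and $\xi_k=1$, so summation by parts yields
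\[
\sum_{i=1}^k\frac{a_i}{\xi_i}=1+\sum_{i<k}\zeta_i\Big(\frac1{\xi_i}-\frac1{\xi_{i+1}}\Big)\le k-\sum_{i<k}\frac{\xi_i}{\xi_{i+1}}.
\]
Consequently,
\[
\langle\bar w,z\rangle-\kappa\,\sigma_B(z)\le v\bigg[k-\kappa-\bigg(\frac{\kappa-1}v+\sum_{i<k}\frac{\xi_i}{\xi_{i+1}}\bigg)\bigg].
\]
The $k$ terms in the inner parentheses have product $(\kappa-1)\xi_1/v\ge(\kappa-1)/(L-1)$. By the inequality of arithmetic and geometric means and \eqref{eq:kappa}, their sum is at least $k-\kappa$. This proves the first claim.

Condition \eqref{eq:kappa} is trivial for $\kappa\ge k$. It holds for $\kappa=\gamma$ because $(1-\gamma/k)_+^k\le e^{-\gamma}$. The third value is at least $1$, and we may assume that $x\triangleq\kappa/(2k)<1/2$. One computes
\[
\kappa-1=(\gamma-1)(1-x)\qquad\text{and}\qquad\gamma=\frac{(2k-1)x}{1-x}.
\]
By \eqref{eq:gamma}, condition \eqref{eq:kappa} then reads $1-x\ge e^\gamma(1-2x)^k$, that is,
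\[
\log(1-x)+\frac x{1-x}\ge k\Big(\frac{2x}{1-x}+\log(1-2x)\Big).
\]
The left-hand side is $\sum_{n\ge1}(1-1/n)x^n\ge0$, and the right-hand side is $k\sum_{n\ge1}(2-2^n/n)x^n\le0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
The optimality of $\gamma$ is the case $k=1$ of Theorem \ref{thm:k}-(i) below, whose proof does not use the present theorem. We prove the upper bound.

Each function $g^*$ is $L$-Lipschitz, and $D_R$ is finite as one sees by taking $g=0$. Hence both $D_R$ and $\chi_R$ are continuous for $W_1$. By density, it suffices to treat $m\in\Pcal_f\setminus\{\delta_0\}$.

Take $m=\sum_i\lambda_im_i$ and $r_i\in R$ as in \eqref{eq:envelope}. Let $t_1>\dots>t_d$ be the positive values taken on $\R_+$ by the functions $S_{m_i}$. The vectors $w^i\triangleq(G_{r_i}(t_j)/t_j)_{1\le j\le d}$ form a subset $B$ of $\Wcal_d$. Lemma \ref{lem:key} with $k=d$ and $\kappa=\gamma$ gives $\langle\bar w,z\rangle\le\gamma\max_l\langle w^l,z\rangle$ for all $z\in\R^d_+$. By von Neumann's minimax theorem, there is a probability vector $(\mu_l)$ such that $\bar w\le\gamma\sum_l\mu_lw^l$ coordinatewise.

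The concave function $H\triangleq\sum_l\mu_lG_{r_l}$ thus satisfies $G_{r_i}\le\gamma H$ at $0,t_1,\dots,t_d$, for every $i$. Using \eqref{eq:chi} and $\sum_i\lambda_iS_{m_i}=S_m$, we obtain
\[
\sum_i\lambda_i\chi_{r_i}(m_i)\le\gamma\sum_i\lambda_i\int_0^\infty H(S_{m_i}(x))\dd x\le\gamma\int_0^\infty H(S_m(x))\dd x=\gamma\sum_l\mu_l\chi_{r_l}(m)\le\gamma\chi_R(m).
\]
Lemma \ref{lem:envelope} concludes the proof.
\end{proof}

\section{Formulas with several expectations}\label{sec:k}

We now show that additional expectations reduce the error only in proportion to their number.

\begin{theorem}[Accuracy of $k$-expectation formulas]\label{thm:k}
Let $L>1$ and $k\ge1$.
\begin{enumerate}
\item[\textnormal{(i)}] For every $K<\max\{\gamma/k,\,1+(\gamma-1)/(2k)\}$, there exist a finite target set $R\subset\RL$ and a law $m\in\Pcal_f$ such that
\[
\psi(m)>K\chi_R(m)
\]
for every $k$-expectation formula $\psi$ that majorizes $\chi_R$.
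\item[\textnormal{(ii)}] For every target set $R\subset\RL$ and every $\beta>0$, there exists a $k$-expectation formula $\psi$ such that, on $\Pcal_1(\R_+)$,
\[
\chi_R\le\psi\le\Big(1+\frac{1+\beta}{k}\log\Big(1+\frac L\beta\Big)\Big)\chi_R.
\]
\end{enumerate}
\end{theorem}

This is \eqref{eq:main}. Since $\gamma-1$ is comparable to $\log L$ for $L\ge2$, the choice $\beta=1$ gives the order of $\Gamma_k(L)-1$ announced in the introduction. The choice $\beta=1/\log L$ gives the asymptotic equivalent.

For part (i), we realize each function $\sigma_B$ as a licorm restricted to an affine family of laws. Fix $M\ge1$ and $\varepsilon\in(0,1/L)$. For $1\le j\le d$, set $x_j\triangleq M\varepsilon^{-j}$ and $t_j\triangleq\varepsilon^j$, and let $x_0\triangleq0$ and $t_{d+1}\triangleq0$. For $z\in\R_+^d$ with $|z|\le M$, define
\[
m_z\triangleq\delta_0+\sum_{j=1}^d\frac{z_j}{x_j}\,(\delta_{x_j}-\delta_0)\in\Pcal_f.
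\]

\begin{lemma}[Embedding through rare events]\label{lem:embed}
For each $w\in\Wcal_d$, there exists $r_w\in\RL$ such that
\[
\langle w,z\rangle\le\chi_{r_w}(m_z)\le\langle w,z\rangle+LM\varepsilon
\]
for all $z\in\R^d_+$ with $|z|\le M$.
\end{lemma}

\begin{proof}
Let $r_w$ give mass $t_j-t_{j+1}$ to $w_j$ for each $j$, and mass $1-t_1$ to the point $b$ for which $\E[r_w]=1$. Since $t_1\le\sum_jw_j(t_j-t_{j+1})\le Lt_1<1$, we have $b\in[0,1]$. Hence $r_w\in\RL$ and $Q_{r_w}=w_j$ on $(t_{j+1},t_j)$.

Next, $S_{m_z}(x_{j-1})\le M/x_j=t_j$ and $t_jx_{j-1}\le M\varepsilon$. By \eqref{eq:G},
\[
\sum_{l\ge j}z_l\le G_{m_z}(t_j)\le\sum_{l\ge j}z_l+M\varepsilon.
\]
As $Q_{m_z}$ vanishes on $(t_1,1)$, formula \eqref{eq:chi} gives $\chi_{r_w}(m_z)=\sum_j(w_j-w_{j-1})G_{m_z}(t_j)$, with $w_0\triangleq0$. The coefficients are nonnegative and their sum is at most $L$, which proves the claim.
\end{proof}

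\begin{proof}[Proof of Theorem \ref{thm:k}]
Steps 1 and 2 establish (i), and Step 3 establishes (ii).

\paragraph*{Step 1 -- The extremal target set.}
Let $d\ge2$. Set $Z_j\triangleq e^{-\gamma(j-1)/(d-1)}$ for $1\le j\le d$ and $Z_{d+1}\triangleq0$, and define
\[
z^0_j\triangleq Z_j-Z_{j+1}>0,\qquad w^j_l\triangleq1+\frac{\gamma-1}{Z_j}\,\one_{\{l\ge j\}}.
\]
By \eqref{eq:gamma}, the set $B\triangleq\{w^1,\dots,w^d\}$ lies in $\Wcal_d$. We have $|z^0|=1$ and $\langle w^j,z^0\rangle=\gamma$ for each $j$, whereas
\[
A_d\triangleq\langle\bar w,z^0\rangle=1+(\gamma-1)\Big(1+(d-1)\big(1-e^{-\gamma/(d-1)}\big)\Big).
\]
Thus $A_d\le\gamma^2$, and $A_d\to\gamma^2$ as $d\to+\infty$. Apply Lemma \ref{lem:embed} with $M\triangleq\gamma^2$, and let $R\triangleq\{r_w~\text{s.t.}~w\in B\}$ and $m\triangleq m_{z^0}$. Then
\begin{equation}\label{eq:primal}
\gamma\le\chi_R(m)\le\gamma+LM\varepsilon.
\end{equation}

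\paragraph*{Step 2 -- The lower bound.}
Let $\kappa\triangleq\min\{k,\,2k\gamma/(2k+\gamma-1)\}$, which satisfies \eqref{eq:kappa}. Let $f^1,\dots,f^k$ be $m$-integrable. They are finite at $x_0,\dots,x_d$, and
\[
\langle m_z,f^i\rangle=f^i(0)+(Vz)_i,\qquad\text{where}\quad V_{ij}\triangleq\frac{f^i(x_j)-f^i(0)}{x_j}.
\]
We claim that the polyhedron $P\triangleq\{z\in\R_+^d~\text{s.t.}~Vz=Vz^0\}$ contains a point $z$ with $|z|\le M$ and $\sigma_B(z)\ge A_d/\kappa$.

If some $z\in P$ satisfies $|z|=M$, then $\sigma_B(z)\ge M\ge A_d/\kappa$. Otherwise, $P$ lies in $\{|z|<M\}$, because it is convex and contains $z^0$. It is then a polytope, and $\langle\bar w,\cdot\rangle$ attains its maximum over $P$ at a vertex $z$. The columns of $V$ indexed by the support of a vertex are linearly independent, so $z$ has at most $k$ nonzero coordinates. Lemma \ref{lem:key} yields
\[
\kappa\,\sigma_B(z)\ge\langle\bar w,z\rangle\ge\langle\bar w,z^0\rangle=A_d,
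\]
which proves the claim.

The law $m_z$ has the same $k$ expectations as $m$, and $\chi_R(m_z)\ge A_d/\kappa$ by Lemma \ref{lem:embed}. By Lemma \ref{lem:fiber} and \eqref{eq:primal}, every $k$-expectation formula that majorizes $\chi_R$ satisfies
\[
\frac{\psi(m)}{\chi_R(m)}\ge\frac{A_d}{\kappa\,(\gamma+LM\varepsilon)}.
\]
As $d\to+\infty$ and $\varepsilon\to0$, the right-hand side tends to $\gamma/\kappa=\max\{\gamma/k,\,1+(\gamma-1)/(2k)\}$. This proves (i).

\paragraph*{Step 3 -- The upper bound.}
Set $\eta\triangleq\beta/L$, $h\triangleq k^{-1}\log(1+1/\eta)$ and $K\triangleq1+(1+\beta)h$. The points $s_j\triangleq\eta(e^{jh}-1)$ satisfy $0=s_0<\dots<s_k=1$. For $1\le j\le k$, consider the bounded nonincreasing function
\[
v_j(s)\triangleq\frac{\one_{[0,s_j]}(s)}{\eta+\max\{s,s_{j-1}\}},\qquad\text{for which}\qquad\int_0^1v_j=\frac{s_{j-1}}{\eta+s_{j-1}}+h.
\]
For $s\in[s_{j-1},s_j]$, it holds that
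\begin{equation}\label{eq:majorant}
\one_{[0,s]}\le(s+\eta)\,v_j\qquad\text{and}\qquad(s+\eta)\int_0^1v_j\le s+h(s+\eta).
\end{equation}

Fix $\nu\in\Pcal_1(\R_+)\setminus\{\delta_0\}$ and let $U\triangleq G_\nu/\E[\nu]$, a nondecreasing absolutely continuous map from $[0,1]$ onto itself. Define
\[
H_j(t)\triangleq\int_0^tv_j(U(\tau))\dd\tau,\qquad f_\nu^j(x)\triangleq\int_0^xv_j\big(U(S_\nu(\xi))\big)\dd\xi,
\]
together with
\[
\Lambda_j(m)\triangleq\int_0^1v_j(U(t))\,Q_m(t)\dd t=\int_0^\infty H_j(S_m(x))\dd x.
\]
Since $v_j\circ U$ is nonincreasing, we have $H_j(t')\le H_j(t)+v_j(U(t))(t'-t)$ for all $t,t'\in[0,1]$. Taking $t=S_\nu(x)$ and $t'=S_m(x)$ and integrating in $x$, we obtain
\[
\Lambda_j(m)\le\Lambda_j(\nu)+\langle m,f_\nu^j\rangle-\langle\nu,f^j_\nu\rangle.
\]
The change of variable $s=U(t)$ also gives $\Lambda_j(\nu)=\E[\nu]\int_0^1v_j$.

Suppose now that $\langle m,f^j_\nu\rangle\le\langle\nu,f^j_\nu\rangle$ for every $j$. Given $t\in[0,1]$, let $s\triangleq U(t)$ and choose $j$ with $s\in[s_{j-1},s_j]$. By \eqref{eq:majorant},
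\[
G_m(t)\le(s+\eta)\Lambda_j(m)\le(s+\eta)\Lambda_j(\nu)\le(1+h)G_\nu(t)+h\eta\,\E[\nu].
\]
For $r\in R$, we take $t=S_r(y)$ and integrate over $y\in[0,L]$. In view of \eqref{eq:chi} and $\E[\nu]\le\chi_R(\nu)$, this gives
\[
\chi_R(m)\le(1+h)\chi_R(\nu)+h\beta\,\E[\nu]\le K\chi_R(\nu).
\]
The same implication holds for $\nu=\delta_0$ if we set $f^j_{\delta_0}(x)\triangleq x$. Hence the $k$-expectation formula
\[
\psi(m)\triangleq\inf\Big\{K\chi_R(\nu)~\text{s.t.}~\nu\in\Pcal_1(\R_+)~\text{and}~\langle m,f_\nu^j\rangle\le\langle\nu,f_\nu^j\rangle~\text{for all }j\Big\}
\]
satisfies $\psi\ge\chi_R$. The choice $\nu=m$ shows that $\psi\le K\chi_R$.
\end{proof}

\section{Examples without a bound on the supports}\label{sec:examples}

\subsection{Equiprobable scenarios}

The laws used in Theorem \ref{thm:k} involve extremely rare events. We now exclude these by working with the set $\mathcal E_n$ of laws $\frac1n\sum_{i=1}^n\delta_{x_i}$ with $x_i\ge0$, and we allow any target set.

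\begin{theorem}[Duality gap on $n$ scenarios]\label{thm:scenarios}
The following statements hold.
\begin{enumerate}
\item[\textnormal{(i)}] For every target set $R$, every $m\in\mathcal E_n$ and every integer $J\ge1$, one has
\[
D_R(m)\le\big(J-1+n^{1/J}\big)\chi_R(m).
\]
\item[\textnormal{(ii)}] Let $b,J\ge2$ be integers such that $n\ge J(b^2J)^J$. There exist a finite target set $R$ and a law $m\in\mathcal E_n\setminus\{\delta_0\}$ such that, for every $k$ and every $k$-expectation formula $\psi$ that majorizes $\chi_R$,
\[
\psi(m)\ge\frac{b-1}{b+2}\cdot\frac Jk\,\chi_R(m).
\]
\end{enumerate}
In particular, the supremum of $D_R(m)/\chi_R(m)$ over all target sets and all $m\in\mathcal E_n\setminus\{\delta_0\}$ is asymptotic to $\log n/\log\log n$.
\end{theorem}

\begin{proof}
We prove the two bounds and then optimize their parameters.

\paragraph*{Step 1 -- The upper bound.}
Take $m=\sum_i\lambda_im_i$ and $r_i\in R$ as in \eqref{eq:envelope}. For $0\le j\le J$, let $\tau_j\triangleq n^{-j/J}$, and choose $\bar r_j$ among the measures $r_i$ so as to maximize $G_{r_i}(\tau_j)$. Fix $x\ge0$, and write $t\triangleq S_m(x)$ and $u_i\triangleq S_{m_i}(x)$, so that $\sum_i\lambda_iu_i=t$. We claim that
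\begin{equation}\label{eq:scales}
\sum_i\lambda_iG_{r_i}(u_i)\le n^{1/J}\sum_i\lambda_iG_{r_i}(t)+\sum_{j=1}^{J-1}G_{\bar r_j}(t).
\end{equation}
This is clear if $t=0$. Otherwise $t\ge1/n$, so $t\in[\tau_{j+1},\tau_j]$ for some $j<J$. If $u_i\le\tau_j$, then
\[
G_{r_i}(u_i)\le G_{r_i}(\tau_j)\le n^{1/J}G_{r_i}(t).
\]
If $u_i>\tau_j$, then $j\ge1$ and
\[
\frac{G_{r_i}(u_i)}{u_i}\le\frac{G_{r_i}(\tau_j)}{\tau_j}\le\frac{G_{\bar r_j}(\tau_j)}{\tau_j}\le\frac{G_{\bar r_j}(t)}t.
\]
Summing with the weights $\lambda_i$ proves \eqref{eq:scales}. Integrating in $x$ and applying \eqref{eq:chi} and Lemma \ref{lem:envelope} gives (i).

\paragraph*{Step 2 -- The lower bound.}
Let $\eta\triangleq J(b^2J)^J/n\le1$ and $x_0\triangleq0$. For $1\le j\le J$, set
\[
t_j\triangleq\eta\,(b^2J)^{-j},\qquad x_j\triangleq(bJ)^j/\eta,\qquad\text{so that}\qquad b^jt_jx_j=1.
\]
Let $m$ give mass $t_j/J=(b^2J)^{J-j}/n$ to $x_j$ and the remaining mass to $0$. Then $m\in\mathcal E_n$. Let $r_j$ give mass $t_j$ to $b^j$ and mass $1-t_j$ to the point $(1-b^jt_j)/(1-t_j)\in[0,1]$, and set $R\triangleq\{r_1,\dots,r_J\}$. Since $Q_{r_j}\le1+b^j\one_{[0,t_j]}$, we deduce from \eqref{eq:chi} and \eqref{eq:G} that
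\[
\chi_{r_j}(m)\le\E[m]+b^j\bigg(\frac1J\sum_{l\ge j}b^{-l}+t_jx_{j-1}\bigg)\le\frac1J\Big(\frac1{b-1}+\frac b{b-1}+\frac1b\Big)\le\frac{b+2}{J(b-1)}.
\]

It remains to show that $\psi(m)\ge1/k$. Given $k$ functions that are $m$-integrable, consider the polytope of laws on $\{x_0,\dots,x_J\}$ for which they have the same expectations as under $m$. The linear function $m'\mapsto\sum_{j\ge1}m'(\{x_j\})/t_j$ equals $1$ at $m$. It is therefore at least $1$ at some vertex $m'$, and this vertex has at most $k+1$ atoms.

If $m'(\{0\})=0$, then $\chi_R(m')\ge\E[m']\ge x_1\ge1$. Otherwise, $m'$ has at most $k$ positive atoms, so $m'(\{x_j\})\ge t_j/k$ for some $j\geq1$. In that case,
\[
\chi_{r_j}(m')\ge b^jG_{m'}(t_j)\ge b^jx_jt_j/k=1/k.
\]
Lemma \ref{lem:fiber} gives $\psi(m)\ge1/k$, which proves (ii).

\paragraph*{Step 3 -- Asymptotics.}
In (i), take $J=\lceil\log n/(\log\log n-2\log\log\log n)\rceil$. Then $n^{1/J}\le\log n/(\log\log n)^2$, so the factor is $(1+o(1))\log n/\log\log n$. In (ii), fix $b$ and take $J=\lfloor\log n/\log\log n\rfloor$. For large $n$,
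\[
\log\big(J(b^2J)^J\big)\le\log J+\log n-J\big(\log\log\log n-2\log b\big)\le\log n.
\]
We conclude by taking $\psi=D_R$ and $k=1$, then letting $n\to+\infty$, and finally $b\to+\infty$.
\end{proof}

\subsection{Higher moment measures}

Fix $p\in(1,+\infty)$ and $c>1$. By \cite[Proposition 6.2]{BBP}, the higher moment measure $\inf_{t\in\R}\{t+c\|(X-t)_+\|_p\}$ is generated by the convex target set
\[
R_{q,c}\triangleq\Big\{r\in\Pcal(\R_+)~\text{s.t.}~\E[r]=1~\text{and}~\textstyle\int y^q\dd r(y)\le c^q\Big\}.
\]
For $N\ge2$, let $R^N$ be the set of measures in $R_{q,c}$ that are supported on at most $N$ points. It is a target set, so it generates a licorm on $\Lbb^p$.

\begin{theorem}[A licorm with no approximate formula]\label{thm:moment}
Let $1<p<+\infty$, $c>1$, $N\ge2$ and $k\ge1$. Every $k$-expectation formula $\psi$ that majorizes $\chi_{R^N}$ satisfies
\begin{equation}\label{eq:collapse}
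\psi\ge\min\Big\{1,\frac{N-1}{k+4}\Big\}\,\chi_{R_{q,c}}\qquad\text{on }\Pcal_p(\R_+).
\end{equation}
Moreover, the ratio $\psi/\chi_{R^N}$ is unbounded on the compactly supported laws other than $\delta_0$.
\end{theorem}

Thus already for $N=2$, no value of $k$ gives a finite factor. When $k\le N-5$, no majorizing formula improves on the higher moment measure itself at any law on $\R_+$.

\begin{proof}
We use Richter's theorem \cite{Richter}, see also \cite{BT}. It states that, given a probability measure and $M$ real-valued integrable functions, some probability measure supported on at most $M+1$ points gives these functions the same integrals.

Let $m\in\Pcal_p(\R_+)$ and $\pi\in\Pi(m,R_{q,c})$, and let $f^1,\dots,f^k$ be $m$-integrable. We apply Richter's theorem to $\pi$ and to the $k+3$ functions $f^i(x)$, $y$, $y^q$ and $xy$, on the subset of $\R_+^2$ where they are all finite. This gives a plan $\sum_ia_i\delta_{(x_i,y_i)}$ with at most $k+4$ atoms. Its first marginal $m'$ has the same $k$ expectations as $m$, and its second marginal lies in $R_{q,c}$.

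Keep the $N-1$ atoms with the largest products $a_ix_iy_i$, or all atoms if there are fewer. In the other atoms, replace each $y_i$ by the $a$-weighted mean of these values. By Jensen's inequality, the new second marginal lies in $R^N$. All terms being nonnegative, we obtain
\[
\chi_{R^N}(m')\ge\min\Big\{1,\frac{N-1}{k+4}\Big\}\int xy\dd\pi(x,y).
\]
Lemma \ref{lem:fiber} and a supremum over $\pi$ yield \eqref{eq:collapse}.

For the last claim, let $A\ge1$ and let $m_A$ be the law of $X(t)\triangleq\min\{t^{-1/p},A\}$ under the Lebesgue measure on $(0,1)$. Then $G_{m_A}(t)\le q\,t^{1/q}$. Let $r\in R^N$ have atoms $y_1<y_2<\cdots$, and set $y_0\triangleq0$ and $T_i\triangleq r([y_i,+\infty))$. Markov's inequality gives $y_iT_i^{1/q}\le c$, so by \eqref{eq:chi},
\[
\chi_r(m_A)=\sum_i(y_i-y_{i-1})\,G_{m_A}(T_i)\le Nqc.
\]
On the other hand, set $\alpha\triangleq\min\{1,c-1\}$, $Z\triangleq\alpha(X/\|X\|_p)^{p-1}$ and $Y\triangleq1-\E[Z]+Z$. Since $\E[Z]\le\|Z\|_q=\alpha$, we have $Y\ge Z\ge0$, $\E[Y]=1$ and $\|Y\|_q\le c$. Therefore
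\[
\chi_{R_{q,c}}(m_A)\ge\E[XY]\ge\alpha\|X\|_p=\alpha\,(1+p\log A)^{1/p}.
\]
By \eqref{eq:collapse}, $\psi(m_A)\to+\infty$ as $A\to+\infty$, while $\chi_{R^N}(m_A)\le Nqc$.
\end{proof}

\section{Conclusion}

For nonnegative losses, we have measured the cost of dropping convexity in the duality theorem of \cite{BBP}. The worst-case factor is exactly $\gamma(L)$ for target measures supported in $[0,L]$, and no formula with one expectation does better. For $L\ge2$, a relative error $\varepsilon\in(0,1]$ can be guaranteed for all such target sets with a number of expectations of order $\varepsilon^{-1}\log L$, and this order is necessary. On $\Lbb^p$ with $1<p<+\infty$, no bounded number of expectations gives a finite factor in general.

Two questions remain open. When $L$ is large and $k$ is much larger than $\log L$, the bounds \eqref{eq:main} on $\Gamma_k(L)-1$ differ by a factor close to $2$. We also do not know whether the rate of Theorem \ref{thm:k}-(ii) can be achieved by a formula that is jointly convex in the loss and in the auxiliary variables.

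\end{document}
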